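# The Price of a Fresh Sample: Optimal Online Sampling under Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In online sampling, smooth functions $f_1,\dots,f_T$ arrive one at a time. After each arrival, we must draw a fresh sample from $\pi_t\propto\exp(-\sum_{i\le t}f_i)$. Polylogarithmically many gradient evaluations per round are known to suffice when the functions are convex and the mode hardly moves. We determine the complexity of this problem without these two conditions, for targets that satisfy a Poincaré inequality. Let $\kappa$ be the condition number, $P$ the distance travelled by the target in units of its own width, and $\varepsilon$ the accuracy. When no single function has outsized influence, the optimal amortised number of gradient evaluations per round is
$$\kappa^2+\min\Big\{(\kappa P)^{2/3},\ \frac{\kappa P}{\varepsilon\sqrt T}\Big\},$$
up to factors polynomial in the dimension and in logarithms. We give an algorithm attaining this rate and a matching lower bound for $\kappa\le\sqrt T$. For bounded $\kappa$, this yields polylogarithmic cost for non-log-concave Bayesian posteriors at high accuracy, and for adversarial Lipschitz losses at any fixed accuracy.

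## 1. Introduction

Sequential Bayesian inference, Thompson sampling and exponential weights all need a new sample after every observation. A generic sampler reads the whole dataset for each sample, so $T$ rounds cost at least order $T^2$ gradient evaluations. Lee, Mangoubi & Vishnoi (2019) formalised this task as *online sampling* and reduced the cost per round to $\mathrm{polylog}(T)\cdot\mathrm{poly}(1/\varepsilon)$.

Their result needs every $f_i$ to be convex, which excludes many nonlinear models. It also needs the mode to move by only a constant number of posterior widths whenever the dataset doubles. This excludes distribution shift and adversarial data, which can move it by order $\sqrt T$ widths. In this paper, *we determine what online sampling costs once both conditions are removed*.

**Isoperimetry** is the usual replacement for convexity in offline sampling. Langevin and proximal samplers converge quickly under a log-Sobolev or a Poincaré inequality (Kinoshita & Suzuki, 2022; Chen et al., 2022). In reinforcement learning, Jorge et al. (2024) analyse posteriors whose log-Sobolev constant grows linearly with the amount of data. We impose the same growth on the Poincaré constant. This weaker assumption covers the setting of Lee et al. (2019), along with multimodal targets and non-convex summands.

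**Freshness** makes the problem harder than tracking a minimiser. An estimate of the full gradient can be reused for many rounds, but its error then biases all their samples in the same direction. An observer who sees enough outputs will detect the bias. Thus, the sampler has to trade the cost of refreshing its estimate against the cost of working with a stale one.

To our knowledge, the following questions have remained open:

1. *Is polylogarithmic cost per round possible without log-concavity, and at high accuracy?*
2. *Is a restriction on the movement of the target necessary, and what is the optimal cost without it?*

**Table 1.** Evaluations per round for online sampling. Dimension factors are omitted.

| Result | Target | Movement | Cost in round $t$ |
|---|---|---|---|
| Narayanan & Rakhlin (2017) | log-concave | small per round | at least $t$ |
| Kinoshita & Suzuki (2022), rerun every round | log-Sobolev | any | $\tilde O(\kappa^2(t+\sqrt t/\varepsilon^2))$ |
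| Lee et al. (2019) | convex $f_i$, concentrated | $O(1)$ widths per doubling | $\mathrm{polylog}(T)\,\mathrm{poly}(\kappa/\varepsilon)$ |
| **Theorem 1** (amortised) | Poincaré | $P$ widths | $\tilde O(\kappa^2+(\kappa P)^{2/3})$ |
| **Theorem 2** (amortised) | Poincaré | $P$ widths | $\tilde O(\kappa^2+\kappa P/(\varepsilon\sqrt T))$ |
| **Theorem 3** (lower bound) | Poincaré | $P$ widths | the smaller of the two, over $\log^6T$ |

**Our contributions** answer both questions. We

1. Design *Anchored Proximal Sampling* (APS), which *needs no convexity and depends only polylogarithmically on $1/\varepsilon$*. It handles movement at an additional cost of $(\kappa P)^{2/3}$.

2. Show that *a recursive gradient estimate changes the cost of movement to $\kappa P/(\varepsilon\sqrt T)$*. This does not grow with $T$ even when $P$ is of order $\sqrt T$.

3. Prove that *every term is necessary*. The movement terms are needed already for strongly log-concave targets on the real line.

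4. Apply these results to *well-specified Bayesian models, the convex setting, and adversarial Lipschitz losses*.

## 2. Problem Setup & Background

We first state the problem and the assumptions, and then recall the proximal sampler.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. We set $F_t=\sum_{i\le t}f_i$ and $\pi_t\propto e^{-F_t}$ on $\mathbb R^d$, and $m_t$ is the mean of $\pi_t$. The notation $\tilde O$ hides a fixed polynomial in $d$, $\log(\kappa T/\varepsilon)$ and the constant $G$ below. Throughout, $T\ge\kappa\ge1$, $G\ge1$ and $\varepsilon\le1/2$.

**Problem Formulation: Online Sampling.** In round $t\le T$, the environment reveals $f_t$. The sampler queries gradients $\nabla f_i(x)$ of its choice, with $i\le t$, and outputs $X_t$. The environment may adapt to the earlier outputs and may end the stream early. It sees neither the queries nor the state of the sampler. We think of $\pi_1$ as the prior, and give the sampler one private draw $Z_0\sim\pi_1$.

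Let $\mathcal H_t$ consist of the environment's randomness, $f_1,\dots,f_t$ and $X_1,\dots,X_{t-1}$.

**Definition 1.** A sampler is *$\varepsilon$-accurate* if $\mathbb E\,\mathrm{TV}(\mathrm{Law}(X_t\mid\mathcal H_t),\pi_t)\le\varepsilon$ for every $t$. It has *cost* $q$ if it never makes more than $qT$ queries in total.

Conditioning on $\mathcal H_t$ expresses freshness. It implies that the whole interaction is within $T\varepsilon$, in total variation, of the interaction with an exact sampler.

**Definition 2.** A distribution $\pi$ satisfies the *Poincaré inequality* $\mathrm{PI}(\alpha)$ if $\mathrm{Var}_\pi(\phi)\le\alpha^{-1}\mathbb E_\pi|\nabla\phi|^2$ for all locally Lipschitz $\phi\in L^2(\pi)$.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz. Hence, $F_t$ is $\beta_t$-smooth with $\beta_t=Lt$.

**Assumption 2 (Isoperimetry).** $\pi_t$ satisfies $\mathrm{PI}(\alpha_t)$ with $\alpha_t=Lt/\kappa$. We call $\alpha_t^{-1/2}$ the *width* of $\pi_t$.

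**Assumption 3 (Bounded influence).** For $t\ge2$,
$$\sqrt{\alpha_t}\,|m_t-m_{t-1}|\le G,\qquad |\nabla f_t(m_t)|\le G\sqrt{\alpha_t}\,(1+\kappa/t).$$

Assumption 3 lets the target move by $G$ widths in *every round*. Its second inequality only affects the exponent of $\kappa$. Indeed, it follows from the first with $O(\kappa(G+\sqrt d))$ in place of $G$, because $\mathbb E_{\pi_t}\nabla f_t=\mathbb E_{\pi_{t-1}}\nabla F_{t-1}-\mathbb E_{\pi_t}\nabla F_{t-1}$.

**Definition 3.** A stream has *movement* at most $P$ if there are points $u_t$, unknown to the sampler, such that
$$\sqrt{\alpha_t}\,|m_t-u_t|\le G\ \text{ for all } t,\qquad \sum_{t\ge2}\sqrt{\alpha_t}\,|u_t-u_{t-1}|\le P.$$
A stream is *admissible* if it satisfies Assumptions 1–3 and has movement at most $P$.

Taking $u_t=m_t$ shows that $P=GT$ is always valid. Thus, $P$ measures difficulty and imposes no further restriction.

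**Background: The Proximal Sampler** (Lee, Shen & Tian, 2021). For a target $\nu\propto e^{-U}$, one step from $x$ first draws $y\sim\mathcal N(x,\eta I)$. It then draws the next state from the density proportional to $\exp(-U(x')-|x'-y|^2/2\eta)$. The resulting kernel $K$ preserves $\nu$. If $\nu$ satisfies $\mathrm{PI}(\alpha)$, then Chen et al. (2022) show that, for every $\mu$,
$$\chi^2(\mu K\,\|\,\nu)\le(1+\alpha\eta)^{-2}\chi^2(\mu\,\|\,\nu).\tag{1}$$

## 3. Online Sampling with Exact Anchors

APS stores an *anchor* $a$ and a vector $g$ representing $\nabla F_t(a)$. It estimates other gradients through
$$\mathrm{Diff}_t(x,a;b)=\frac tb\sum_{k=1}^b\big(\nabla f_{i_k}(x)-\nabla f_{i_k}(a)\big),$$
where the $i_k$ are independent and uniform on $\{1,\dots,t\}$. If $b\ge t$, we instead compute $\nabla F_t(x)-\nabla F_t(a)$ exactly. A call takes $2\min\{b,t\}$ queries.

For a large absolute constant $C_0$, we set $\ell=\lceil C_0(G+d)\log(2\kappa dGT/\varepsilon)\rceil$ and
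$$\Lambda_t=5\ell^2\Big(1+\frac\kappa t\Big),\qquad \eta_t=\frac1{600\,\beta_t\Lambda_t\ell},\qquad N_t=1+\Big\lceil\frac{16\Lambda_t}{\alpha_t\eta_t}\Big\rceil.$$

**The Sampling Routine.** Algorithm 1 runs the proximal sampler with a Poisson-product rejection step (Beskos et al., 2006). Chen et al. (2026) use this combination to obtain high accuracy from stochastic gradients. We give a simple version with a complete proof.

> **Algorithm 1: $\mathrm{Walk}_t(z;a,g)$.** Set $x\leftarrow z$, repeat lines 1–4 $N_t$ times, and return $x$.
>
> 1. Draw $y\sim\mathcal N(x,\eta_tI)$.
> 2. Propose $x'\sim\mathcal N(y,\eta_tI)$ and draw $k\sim\mathrm{Poisson}(2)$.
> 3. Draw $k$ independent copies of $W=\langle g+\mathrm{Diff}_t(v,a;b),\,x'-y\rangle$. In each copy, $v$ is uniform on the segment $[y,x']$ and $b=1+\lfloor\ell\beta_t|v-a|^2/\Lambda_t\rfloor$. Clip the copies to $[-1,1]$, giving $\bar W_1,\dots,\bar W_k$.
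> 4. With probability $\prod_{i\le k}\frac{1-\bar W_i}2$, set $x\leftarrow x'$. Otherwise, go back to line 2.

An error in $g$ acts on this routine as a linear tilt of the target. We allow such an error now, since Section 4 needs it.

**Proposition 1.** *Let $g=\nabla F_t(a)+w$ with $|w|\le\sqrt{\alpha_t}/4$. Let $\nu\propto e^{-\langle w,\cdot\rangle}\pi_t$ have mean $\tilde m$, and set $R=\sqrt{\alpha_t}|a-\tilde m|$. Let $z\sim\mu$, where $\mu(d\mu/d\nu>e^{\Lambda_t})\le3e^{-\ell}$.*

*Then $\mathrm{Walk}_t(z;a,g)$ can be coupled with a draw from $\nu$ that is independent of $z$, so that with probability at least $1-\varepsilon/(100T)$:*

- *it returns that draw;*
- *it makes $\tilde O(\kappa^2(1+R^2))$ queries if $t>\kappa$, and $\tilde O(\kappa^3/t)$ queries if $t\le\kappa$.*

**The Online Algorithm.** Each round produces two samples. The public sample $X_t$ is the output and also guides the anchor. The private sample $Z_t$ starts the next round. It remains a typical starting point because neither the environment nor the anchor depends on it.

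> **Algorithm 2: APS.** Input: radii $r_j$ and a refresh rule. Set $X_0=0$. In round $t$, let $n$ be the largest power of two with $n\le t$.
>
> 1. If $t=n$, start a new *epoch*: set $j\leftarrow0$, $a_0\leftarrow X_{t-1}$, $t_0\leftarrow t$ and $g\leftarrow g_0=\nabla F_t(a_0)$.
> 2. Else, if $\sqrt{\alpha_n}|X_{t-1}-a_j|>r_{j+1}$, set $j\leftarrow j+1$, $a_j\leftarrow X_{t-1}$ and $t_j\leftarrow t$. Compute $g_j$ by the refresh rule, and set $g\leftarrow g_j$.
> 3. Else, set $g\leftarrow g+\nabla f_t(a_j)$.
> 4. Output $X_t\leftarrow\mathrm{Walk}_t(Z_{t-1};a_j,g)$, and store $Z_t\leftarrow\mathrm{Walk}_t(X_t;a_j,g)$.

To meet Definition 1, we halt APS, with arbitrary further outputs, if it exhausts the stated query budget.

**Theorem 1.** *Use $r_j=12\ell+\sqrt j/\kappa$ and $g_j=\nabla F_{t_j}(a_j)$. On admissible streams, APS is $\varepsilon$-accurate and has cost*
$$\tilde O\big(\kappa^2+(\kappa P)^{2/3}\big).$$

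The proofs are in Appendices B and C. To see the exponent, suppose that the anchor is moved every $R$ widths. Sampling then costs $\kappa^2R^2$ per round, and refreshing costs $P/R$ per round. The growing radii balance the two without knowing $P$. Since $\varepsilon$ enters only through logarithms, the same rate holds when all $T$ outputs must be jointly $\varepsilon$-close to exact samples.

## 4. Online Sampling with Approximate Anchors

At moderate accuracy, we can avoid most passes over the data. By the Poincaré inequality, an anchor error of norm $\varepsilon\sqrt{\alpha_t}/2$ changes the target by at most $\varepsilon/2$, however long it persists.

We therefore compute each anchor gradient from an earlier one, as in recursive variance reduction (Nguyen et al., 2017). The recursion follows a binary tree, so that only logarithmically many errors accumulate (Dwork et al., 2010; Asi et al., 2021). For $j\ge1$, let $j^-$ be $j$ with its lowest non-zero binary digit set to zero. The refresh rule is
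$$g_j=g_{j^-}+\sum_{t_{j^-}<i\le t_j}\nabla f_i(a_{j^-})+\mathrm{Diff}_{t_j}(a_j,a_{j^-};b_j),\qquad b_j=1+\Big\lfloor\frac{64\ell^3\kappa^2\alpha_n|a_j-a_{j^-}|^2}{\varepsilon^2}\Big\rfloor.\tag{2}$$

**Theorem 2.** *Use $r_j=12\ell$ and the refresh rule (2). On admissible streams, APS is $\varepsilon$-accurate and has cost*
$$\tilde O\Big(\kappa^2+\frac{\kappa P}{\varepsilon\sqrt T}\Big).$$

The proof is in Appendix C.

## 5. Matching Lower Bounds

Now, we show that the better of the two variants is optimal.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0,\kappa_0,T_0>0$ with the following property. Let $T\ge T_0$, $\kappa_0\le\kappa\le\sqrt T$, $0\le P\le T$ and $\varepsilon\le\varepsilon_0$. Let $G=14$ and $d=\lfloor\log_2(T/3)\rfloor$. Every sampler that is $\varepsilon$-accurate on all admissible streams has cost at least*
$$\frac c{\log^6T}\Big(\kappa^2+\min\Big\{(\kappa P)^{2/3},\ \frac{\kappa P}{\varepsilon\sqrt T}\Big\}\Big).$$
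*This holds even if the stream is fixed in advance and queries also return function values.*

Since $d=O(\log T)$ here, the upper and lower bounds differ by a polynomial in $\log(T/\varepsilon)$.

The proof, in Appendix D, spreads many hidden signs thinly across the functions, so that each query reveals little about them. Fresh samples nevertheless reveal the signs. For the term $\kappa^2$, the signs set the masses of the $2^d$ orthants. For the movement term, they set small tilts along the route of the target.

## 6. Streams with Polylogarithmic Cost

Assumption 2 holds whenever $F_t/t$ is strongly convex, even if the individual $f_i$ are not convex. It is also preserved, up to a factor $e^{\operatorname{osc}V}$ in $\kappa$, when a bounded function $V$ is added to $F_t$ (Holley & Stroock, 1987). This covers, for example, many multimodal priors. We now give three families in which influence and movement are controlled automatically. The proofs are in Appendix E.

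**Well-specified Bayesian Models.** Let $\theta\sim\pi_1$. For $t\ge2$, let $f_t(x)=-\log p_t(y_t\mid x)$, where $y_t\sim p_t(\cdot\mid\theta)$. The model $p_t$ may be chosen from the earlier observations and outputs.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold for every realisation. With cost $\tilde O(\kappa^2)$, APS produces an interaction within total variation $\varepsilon$ of exact posterior sampling.*

For bounded rewards, Bayesian regret bounds for exact posterior sampling therefore transfer to APS, which uses $\tilde O(\kappa^2T)$ gradients in total. For a fixed episode length, the bound of Jorge et al. (2024) under linearly growing log-Sobolev constants is of order $T^{5/2}$.

**The Convex Setting.** Let $x_t^*$ minimise $F_t$.

**Corollary 2.** *Let the $f_i$ be convex and $L$-smooth. Suppose that $\mathbb E_{\pi_t}|x-x_t^*|^2\le D^2/t$, and that $|x_s^*-x_t^*|\le D/\sqrt t$ for $t\le s\le2t$. Then APS is $\varepsilon$-accurate with cost $\mathrm{poly}(LD^2,d,\log(T/\varepsilon))$.*

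This improves the dependence on $1/\varepsilon$ in Lee et al. (2019) from polynomial to polylogarithmic.

**Adversarial Lipschitz Losses.** Here, we assume nothing about the movement of the mode.

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold, that $f_1(x)=\lambda|x|^2/2$, and that $f_2,f_3,\dots$ are $B$-Lipschitz. Let $\Gamma=1+B/\sqrt{\alpha_1}$. Then APS is $\varepsilon$-accurate with cost*
$$\mathrm{poly}(\kappa,\Gamma,d,\log(T/\varepsilon))\cdot\min\{T^{1/3},1/\varepsilon\}.$$

## 7. Extended Related Works

Control variates at a fixed anchor are standard for a single large dataset (Baker et al., 2019; Bierkens et al., 2019; Cornish et al., 2019). Chen et al. (2026) obtain high accuracy from stochastic gradients under functional inequalities, for a fixed target. The case $P=0$ of Theorem 1 mainly combines these tools with warm starts across rounds. The rates under movement and the matching lower bounds are the main new results.

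Mazumdar et al. (2020) use subsampled Langevin updates for Thompson sampling in strongly log-concave bandit models. Jorge et al. (2024) reuse the previous sample as an initialisation under a log-Sobolev inequality, while recomputing full gradients in each episode. Ohn (2026) studies fast rates for Bayesian online learning with approximate posteriors.

The optimisation analogue of our problem is continual finite-sum minimisation (Mavrothalassitis et al., 2024), where freshness plays no role. Chatterji et al. (2022) derive sampling lower bounds for noisy gradient oracles from statistical arguments. Our oracle is exact, and the hardness comes from the finite-sum structure.

## 8. Discussion & Future Works

We have characterised the gradient complexity of online sampling under a Poincaré inequality. Log-concavity is not needed for polylogarithmic cost, but a polylogarithmic condition number is. For bounded $\kappa$, a movement of $\sqrt T$ widths costs only logarithmic factors at constant accuracy, and about $T^{1/3}$ per round at high accuracy.

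Three limitations remain. The polynomial in $d$ is not optimised and is much larger than for the best offline samplers. Our costs are amortised, whereas Lee et al. (2019) bound each round. Finally, we do not determine the optimal rate for $\kappa>\sqrt T$.

## Appendix A. Isoperimetric Tools

We use the following result of Bobkov & Ledoux (1997). Under $\mathrm{PI}(\alpha)$, every centred 1-Lipschitz $\phi$ satisfies
$$\mathbb Ee^{s\phi}\le\frac{2\sqrt\alpha+s}{2\sqrt\alpha-s}\qquad\text{for }0\le s<2\sqrt\alpha.\tag{3}$$
Lemmas 1 and 2 are standard, and we prove them to fix the constants.

**Lemma 1.** *Let $\pi\propto e^{-F}$ have mean $m$ and satisfy $\mathrm{PI}(\alpha)$, where $F$ is $\beta$-smooth. For $h\ge0$,*
$$\pi\big(\sqrt\alpha|x-m|>\sqrt d+h\big)\le3e^{-h},\qquad \pi\big(|\nabla F|^2>\beta(2d+4h)\big)\le e^{-h}.$$

*Proof.* The Poincaré inequality gives $\mathbb E|x-m|^2\le d/\alpha$. The first bound then follows from (3) with $s=\sqrt\alpha$.

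For the second, integrate $e^{-F(x-v)}\ge e^{-F(x)+\langle v,\nabla F(x)\rangle-\beta|v|^2/2}$ over $x$. This gives $\mathbb Ee^{\langle v,\nabla F\rangle}\le e^{\beta|v|^2/2}$. Averaging over $v\sim\mathcal N(0,I/2\beta)$ yields $\mathbb Ee^{|\nabla F|^2/4\beta}\le2^{d/2}$, and Markov's inequality concludes. ∎

**Lemma 2.** *Let $\pi$ satisfy $\mathrm{PI}(\alpha)$, and let $V$ be $B$-Lipschitz with $B\le\sqrt\alpha$. Then $\nu\propto e^{-V}\pi$ satisfies $\mathrm{PI}(\alpha/4)$. Moreover, $\mathrm{TV}(\nu,\pi)\le B/\sqrt\alpha$, and the two means differ by at most $4B/\alpha$.*

*Proof.* All integrals below are finite by (3). For a bounded Lipschitz $\phi$, choose the constant $k$ so that $(\phi-k)\sqrt{d\nu/d\pi}$ has mean zero under $\pi$. Applying $\mathrm{PI}(\alpha)$ to this function gives
$$\sqrt\alpha\,\|\phi-k\|_{L^2(\nu)}\le\|\nabla\phi\|_{L^2(\nu)}+\tfrac B2\|\phi-k\|_{L^2(\nu)}.$$
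Rearranging proves $\mathrm{PI}(\alpha/4)$, and general $\phi$ follow by approximation.

The same inequality holds for $\nu_s\propto e^{-sV}\pi$ with $s\in[0,1]$. Therefore,
$$\Big|\frac d{ds}\mathbb E_{\nu_s}\phi\Big|=|\mathrm{Cov}_{\nu_s}(\phi,V)|\le\frac{2B}{\sqrt\alpha}\sqrt{\mathrm{Var}_{\nu_s}(\phi)}.$$
Taking $\phi$ to be an indicator, or a linear function of unit slope, gives the other two claims. ∎

For vectors with $|w_t|\le\sqrt{\alpha_t}/4$, let $\nu_t\propto e^{-\langle w_t,\cdot\rangle}\pi_t$ have mean $\tilde m_t$. By Lemma 2, $\nu_t$ satisfies $\mathrm{PI}(\alpha_t/4)$ and $\sqrt{\alpha_t}|\tilde m_t-m_t|\le1$.

We call $z$ *central for $\nu_t$* if $\sqrt{\alpha_t}|z-\tilde m_t|\le2(\sqrt d+\ell)$. By Lemma 1, a draw from $\nu_t$ is central with probability at least $1-3e^{-\ell}$.

**Lemma 3.** *On an admissible stream, every $z$ that is central for $\nu_{t-1}$ satisfies*
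$$\sqrt{\alpha_t}|z-\tilde m_t|\le3\ell,\qquad\sqrt{\alpha_t}|z-u_{t-1}|\le3\ell,\qquad\frac{d\nu_{t-1}}{d\nu_t}(z)\le e^{\Lambda_t}.$$

*Proof.* Rescale so that $\alpha_t=1$. Then $\alpha_{t-1}\ge1/2$ and $L=\kappa/t$. Both distances are at most $\sqrt8(\sqrt d+\ell)+\sqrt2+G+1$, which is at most $3\ell$ for large $C_0$.

Let $f=f_t+\langle w_t-w_{t-1},\cdot\rangle$, so that $d\nu_{t-1}/d\nu_t=e^f/\mathbb E_{\nu_t}e^f$. Assumption 3 gives $|\nabla f(\tilde m_t)|\le2G(1+\kappa/t)$. By Jensen's inequality and smoothness around $\tilde m_t$,
$$\log\frac{d\nu_{t-1}}{d\nu_t}(z)\le f(z)-\mathbb E_{\nu_t}f\le6G\ell\Big(1+\frac\kappa t\Big)+\frac\kappa{2t}(9\ell^2+4d)\le\Lambda_t.\qquad∎$$

## Appendix B. Proof of Proposition 1

We drop the subscript $t$ and set $U=F_t+\langle w,\cdot\rangle$.

*Step 1: The exact chain visits only typical points.* Call $y$ *typical* if
$$\sqrt\alpha|y-\tilde m|\le6\Lambda\quad\text{and}\quad|\nabla U(y)|\le4\sqrt{\beta\Lambda}.$$
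Let $x\sim\nu$ and $y=x+\sqrt\eta\,\xi$ with $\xi$ standard Gaussian. Apply Lemma 1 with $h=2\Lambda$ to $\nu$ and to $\xi$. With probability at least $1-5e^{-2\Lambda}$,
$$\sqrt\alpha|x-\tilde m|\le5\Lambda,\qquad|\nabla U(x)|\le3\sqrt{\beta\Lambda},\qquad|\xi|\le3\sqrt\Lambda.$$
Then $|y-x|\le\beta^{-1/2}$, so $y$ is typical.

The assumption on $\mu$ transfers this bound from the stationary chain to the exact chain started at $z\sim\mu$. All of its $N$ points $y$ are typical, except with probability $3e^{-\ell}+5Ne^{-\Lambda}$.

*Step 2: The exact chain forgets its start.* Cover the ball of radius $5\Lambda/\sqrt\alpha$ around $\tilde m$ by balls of radius $\sqrt\eta$. This needs at most $(1+10\Lambda/\sqrt{\alpha\eta})^d\le e^\ell$ balls.

Call a ball *heavy* if its $\nu$-mass is at least $e^{-3\Lambda}$. The points outside all heavy balls have $\nu$-mass at most $4e^{-2\Lambda}$. Hence, their $\mu$-mass is $O(e^{-\ell})$.

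Let $z$ lie in a heavy ball $\mathcal B$, and let $n_x$ be the density of $\mathcal N(x,\eta I)$. By data processing and Jensen's inequality,
$$1+\chi^2(\delta_zK\|\nu)\le\int\frac{n_z^2}{\mathbb E_{x\sim\nu}n_x}\le\frac1{\nu(\mathcal B)}\,\mathbb E_{x\sim\nu}\big[e^{|z-x|^2/\eta}\mid x\in\mathcal B\big]\le e^{3\Lambda+4}.$$
By (1), the remaining $N-1$ steps multiply the divergence by at most $e^{-(N-1)\alpha\eta/4}\le e^{-4\Lambda}$. Thus, $\mathrm{TV}(\delta_zK^N,\nu)\le e^{-\ell}$.

*Step 3: One step at a typical point is almost exact.* Fix a typical $y$. Let $\Delta(x')=U(x')-U(y)$, and let $\bar\Delta(x')\in[-1,1]$ be the mean of a clipped copy of $W$.

We have $\mathbb E[W\mid v,x']=\langle\nabla U(v),x'-y\rangle$, and so $\mathbb E[W\mid x']=\Delta(x')$. By the Poisson generating function, $x'$ is accepted with probability $e^{-1-\bar\Delta(x')}\ge e^{-2}$. The accepted point therefore has density proportional to $n_ye^{-\bar\Delta}$, while the exact step has density proportional to $n_ye^{-\Delta}$.

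Call a proposal *short* if $|x'-y|\le\sqrt{6\ell\eta}=1/(10\sqrt{\beta\Lambda})$. A proposal is short with probability at least $1-e^{-\ell}$. For a short proposal, $|\nabla U(v)|\le5\sqrt{\beta\Lambda}$, so $|\mathbb E[W\mid v,x']|\le1/2$.

Given $v$ and a short $x'$, the random part of $W$ is an average of $b$ independent terms. Each has square at most
$$\beta^2|v-a|^2|x'-y|^2\le\frac b{100\ell}.$$
By Hoeffding's inequality, a deviation of size $h$ has probability at most $2e^{-50\ell h^2}$. If $b\ge t$, there is no deviation. Hence, for short proposals,
$$|\bar\Delta-\Delta|\le\int_{1/2}^\infty2e^{-50\ell h^2}dh\le e^{-\ell}.$$

For the other proposals, smoothness and a Gaussian integral give
$$\mathbb E_{n_y}e^{-2\Delta}\le(1-2\beta\eta)^{-d/2}\exp\Big(\frac{2\eta|\nabla U(y)|^2}{1-2\beta\eta}\Big)\le2.$$
By Cauchy–Schwarz, $\mathbb E_{n_y}|e^{-\bar\Delta}-e^{-\Delta}|=O(e^{-\ell/2})$. Since $\mathbb E_{n_y}e^{-\bar\Delta}\ge1/e$, the two steps are within $O(e^{-\ell/2})$ in total variation.

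*Step 4: Counting queries.* Except with probability $O(\ell e^{-\ell})$, a step makes at most $8\ell$ proposals, all of them short and each with $k\le2\ell$. At a typical $y$, we then have $\sqrt\alpha|v-a|\le7\Lambda+R$. As $N=O(\kappa\Lambda^2\ell)$, the number of queries is
$$O\Big(\kappa\Lambda^2\ell^3\min\Big\{t,\ \frac{\kappa\ell(\Lambda+R)^2}\Lambda\Big\}\Big).$$
For $t>\kappa$ we have $\Lambda\le10\ell^2$, and for $t\le\kappa$ we have $\Lambda\le10\ell^2\kappa/t$. This gives the two stated bounds.

Finally, couple the routine with the exact chain step by step, and couple the end of that chain with an independent draw using Step 2. The total failure probability is $O(Ne^{-\ell/2})$. Since $N=O(\kappa^3\ell^5)$, this is at most $\varepsilon/(100T)$ for large $C_0$. ∎

## Appendix C. Proofs of Theorems 1 and 2

*Step 1: The anchor error is small.* Let $w_t=g-\nabla F_t(a_j)$ be the error in round $t$. It is zero in Theorem 1. Line 3 of APS does not change it.

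In (2), the $\mathrm{Diff}$ term is either exact or an average of $b_j$ independent vectors of norm at most $A=2\kappa\alpha_n|a_j-a_{j^-}|$. Its error has expected norm at most $A/\sqrt{b_j}$. By the bounded differences inequality, with conditional probability at least $1-e^{-\ell}$, its error is at most
$$\frac{A(1+\sqrt{2\ell})}{\sqrt{b_j}}\le\frac{\varepsilon\sqrt{\alpha_n}}{2\ell}.$$
Each $w_t$ is a sum of at most $1+\log_2T\le\ell$ such errors. Hence, except with probability $Te^{-\ell}$,
$$|w_t|\le\varepsilon\sqrt{\alpha_t}/2\quad\text{for all }t.\tag{4}$$
This holds however the anchors are generated.

*Step 2: Comparison with an ideal process.* The ideal process follows lines 1–3 of APS. It then draws $X_t$ and $Z_t$ independently from $\nu_t\propto e^{-\langle w_t,\cdot\rangle}\pi_t$, using $w_t=0$ in any round that violates (4).

Let $\mathcal G_t$ consist of $\mathcal H_t$ and the randomness of lines 1–3 up to round $t$. The ideal process never uses its private samples, so $Z_{t-1}$ has law $\nu_{t-1}$ given $\mathcal G_t$. By Lemma 3, Proposition 1 applies to the first walk of each round $t\ge2$. It applies with $\mu=\nu$ to the second walk and to round 1.

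Couple the two processes until their first disagreement, and evaluate each failure probability under the ideal process. With probability at least $1-\varepsilon/4$, all of the following hold:

- the two processes agree, and (4) holds;
- every $X_t$ is central for $\nu_t$;
- every walk obeys the query bound of Proposition 1.

Steps 3–5 show that the budget is not exhausted on this event.

In the ideal process, Lemma 2 gives $\mathrm{TV}(\nu_t,\pi_t)\le\varepsilon/2$. The error in Definition 1 equals the distance between the law of $(\mathcal H_t,X_t)$ and the law obtained by redrawing $X_t$ from $\pi_t$. Passing to the ideal process changes each of these two laws by at most $\varepsilon/4$. Therefore, APS is $\varepsilon$-accurate.

*Step 3: The anchors travel at most $2P$ widths.* Fix an epoch $[n,2n)$ with $n\ge2$ and anchors $a_0,\dots,a_J$. Let $\lambda_j=\sqrt{\alpha_n}|a_j-a_{j-1}|$. By the refresh condition and Lemma 3,
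$$12\ell\le r_j<\lambda_j\le6\ell+\sqrt{\alpha_n}\,|u_{t_j-1}-u_{t_{j-1}-1}|.$$
Thus, $\lambda_j$ is at most twice the last term. By Definition 3,
$$\sum_{j=1}^Jr_j\le\sum_{j=1}^J\lambda_j\le2P.\tag{5}$$
Lemma 3 also shows that every walk in the epoch has $R\le\sqrt2\,r_{J+1}+3\ell$. The walks in rounds $t\le\kappa$ take $\tilde O(\kappa^3)\le\tilde O(\kappa^2T)$ queries in total.

*Step 4: Exact anchors.* Since $r_j\ge\sqrt j/\kappa$, (5) gives $J\le(3\kappa P)^{2/3}$. Lines 1–3 take $O(n(J+1))$ queries in the epoch. Each walk with $t>\kappa$ takes $\tilde O(\kappa^2r_{J+1}^2)=\tilde O(\kappa^2+J)$ queries. Summing over epochs proves Theorem 1.

*Step 5: Approximate anchors.* Now each walk with $t>\kappa$ takes $\tilde O(\kappa^2)$ queries.

The lengths of the intervals $(j^-,j]$ are powers of two, and intervals of equal length are disjoint. Hence, each index lies in at most $\ell$ of them. The middle sums in (2) therefore take at most $n\ell$ queries in the epoch. Also, by (5),
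$$\sum_j\sqrt{\alpha_n}|a_j-a_{j^-}|\le2\ell P.$$
Using $\min\{t,1+b\}\le1+\sqrt{tb}$, the $\mathrm{Diff}$ terms take
$$\sum_j2\min\{t_j,b_j\}\le2J+\frac{16\ell^{3/2}\kappa\sqrt{2n}}\varepsilon\sum_j\sqrt{\alpha_n}|a_j-a_{j^-}|=\tilde O\Big(n+\frac{\kappa P\sqrt n}\varepsilon\Big)$$
queries. Summing over epochs and dividing by $T$ proves Theorem 2. ∎

## Appendix D. Proof of Theorem 3

### D.1 Hidden Signs

Let $\theta$ be uniform on $\{\pm1\}^J$. Given $\theta$, let $\sigma\in\{\pm1\}^{n\times J}$ have independent entries with $\mathbb E[\sigma_{ij}\mid\theta]=\gamma\theta_j$.

**Lemma 4.** *Suppose that an algorithm adaptively reads at most $Q$ entries of $\sigma$ and outputs $\hat\theta\in[-1,1]^J$. Then $\mathbb E\langle\theta,\hat\theta\rangle\le\gamma\sqrt{2JQ}$.*

*Proof.* Given $\theta$ and the past, a new entry has entropy at least $\log2-\gamma^2$. By the chain rule, $I(\theta;\hat\theta)\le Q\gamma^2$. For fixed $\hat\theta$, the variable $\langle\theta,\hat\theta\rangle$ is sub-Gaussian with variance proxy $J$. The Donsker–Varadhan inequality then gives $\mathbb E\langle\theta,\hat\theta\rangle\le\sqrt{2J\,I(\theta;\hat\theta)}$, as in Russo & Zou (2016). ∎

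Let $n=\lfloor T/3\rfloor$. We rescale so that $L=\kappa/n$ and $\alpha_t=t/n$. Both main constructions end at round $3n$ and have the form
$$F_t=F_t^0-s\sum_{j=1}^J\omega_{tj}\psi_j,\qquad\omega_{tj}=\frac1{\gamma n}\sum_{1\le i\le\min\{t-n,\,n\}}\sigma_{ij}.$$
Here, $F_t^0$ is a known quadratic, and the $\psi_j$ are smooth with disjoint supports. Only $f_{n+i}$ depends on row $i$ of $\sigma$. Thus, each query can be answered by reading one entry, and $Z_0$ is independent of $\sigma$.

We take $J\le n$ and $\gamma\ge\gamma_0=5\sqrt{\log T/n}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$,
$$|\omega_{tj}|\le2\ \text{ for all }t,j,\qquad\theta_j\omega_{tj}\ge\tfrac12\ \text{ for all }t\ge2n\text{ and all }j.\tag{6}$$
We will show that the stream is admissible under (6). We halt the sampler after $Q=qT$ queries on every stream, so that Lemma 4 applies.

### D.2 The Term $\kappa^2$

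*Step 1: Construction.* Index the $J=2^d\in(n/2,n]$ orthants by $j\in\{\pm1\}^d$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Set
$$F_t^0(x)=\frac{e^4t}{2n}|x|^2,\qquad\psi_j(x)=\prod_{k=1}^d\varphi(d\,j_kx_k),\qquad s=1.$$
Then $\|\nabla^2\psi_j\|\le C_1d^3$ for an absolute constant $C_1$. Let $\gamma=2C_1d^3/\kappa$. Since $\kappa\le\sqrt T$, we have $\gamma\ge\gamma_0$ for large $T$. We assume $\gamma\le1$ until Step 4.

*Step 2: Admissibility.* Each $f_t$ has Hessian norm at most $e^4/n+\kappa/(2n)\le L$, provided that $\kappa_0\ge2e^4$.

Under (6), $F_t-F_t^0$ has oscillation at most 4. The Holley–Stroock principle gives $\mathrm{PI}(t/n)$. Also, the density of $\pi_t$ is at most $e^4$ times that of the Gaussian proportional to $e^{-F_t^0}$. Bounding second moments in each direction gives $\sqrt{\alpha_t}|m_t|\le1$.

Since $\nabla f_t(0)=0$, we have $|\nabla f_t(m_t)|\le L/\sqrt{\alpha_t}=\sqrt{\alpha_t}\,\kappa/t$. The stream is therefore admissible with $G=3$, $u_t=0$ and movement zero.

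*Step 3: Decoding.* Fix $(\theta,\sigma)$ satisfying (6) and $\sum_j\theta_j\ge-J^{2/3}$. These conditions hold with probability $1-o(1)$. Let $2n<t\le3n$ and $\Psi=\sum_j\psi_j$.

By symmetry, the mass of orthant $j$ is proportional to $z_j=\mathbb Ee^{\omega_{tj}\Psi}\in[e^{-2},e^2]$, where the expectation is under the Gaussian above. Under this Gaussian, $\Psi=1$ with probability at least $(1-11/d)^d\ge e^{-12}$ for large $T$. Hence, $z_j\ge1+e^{-12}/2$ if $\theta_j=1$, and $z_j\le1$ if $\theta_j=-1$. Writing $j(x)$ for the orthant of $x$, we obtain
$$\mathbb E_{\pi_t}\theta_{j(x)}=\frac{\sum_j\theta_jz_j}{\sum_jz_j}\ge c_1$$
for an absolute constant $c_1\in(0,1)$ and large $T$.

Consider the $M=\lfloor c_1J/(2e^4)\rfloor$ outputs following round $2n$. Set $\hat\theta_j=1$ if one of them lies in orthant $j$, and $\hat\theta_j=0$ otherwise. Then
$$\langle\theta,\hat\theta\rangle=\sum_t\theta_{j(X_t)}\mathbf 1\{j(X_t)\text{ is new among these outputs}\}.$$
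The orthants already visited have $\pi_t$-mass at most $e^4M/J\le c_1/2$. By $\varepsilon$-accuracy, each summand has expectation at least $c_1/2-2\varepsilon\ge c_1/4$.

Averaging over $(\theta,\sigma)$ gives $\mathbb E\langle\theta,\hat\theta\rangle=\Omega(J)$. Lemma 4 yields $Q=\Omega(J/\gamma^2)=\Omega(T\kappa^2/\log^6T)$.

*Step 4: Small $\kappa$.* If $\gamma>1$, then $\kappa=O(\log^3T)$, and it suffices to show $Q=\Omega(T)$. Take
$$F_t(x)=\alpha_t|x|^2/2-\theta_t\sqrt{\alpha_t}\,x_1/4,$$
with $\theta_1=0$ and independent uniform signs $\theta_2,\dots,\theta_T$. This stream is admissible with $G=1$ and $u_t=0$. Each query reveals at most two signs. The sign of the first coordinate of $X_t$ has correlation at least $0.19-2\varepsilon$ with $\theta_t$. Lemma 4, with one row and $\gamma=1$, gives $Q=\Omega(T)$.

### D.3 The Movement Term

Let $H=\min\{(\kappa P)^{2/3},\kappa P/(\varepsilon\sqrt T)\}$, and let $c_3$ be a small absolute constant. If $H\le2\kappa^2/c_3$, then Section D.2 already proves the theorem. Otherwise, $P\ge\kappa^2$, and so $H\le P\le T$.

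We work on the real line. Any further coordinates are independent Gaussians of precision $\alpha_t$.

*Step 1: Construction.* Fix a smooth $\varphi$ supported in $(-2,2)$, with $\varphi(y)=y$ on $[-1,1]$ and $|\varphi'|,|\varphi''|\le C_2$. With the absolute constant $c_2$ from Step 3, set
$$\gamma=\gamma_0,\qquad J=\lfloor c_3H\rfloor,\qquad M=\Big\lfloor\frac n{2J}\Big\rfloor,\qquad s=\frac8{c_2}\Big(\varepsilon+\sqrt{\frac Jn}\Big),\qquad\rho=\Big\lceil\frac{s\sqrt n}\kappa\Big\rceil.$$
For small enough $c_3$ and $\varepsilon_0$, we have $M\ge n/(4J)$ and $s\le1/(2C_2)$. The two terms in the definition of $H$ also give
$$\rho J\le J+\frac8{c_2}\cdot\frac{\varepsilon\sqrt n\,J+J^{3/2}}\kappa\le\frac P{100}.\tag{7}$$

Define
$$\psi_j(x)=\rho\,\varphi\Big(\frac{x-4\rho j}\rho\Big),\qquad F_t^0(x)=\frac tn(x-u_t)^2.$$
The point $u_t$ stays at $0$ until round $2n$. It then visits $4\rho,8\rho,\dots,4\rho J$, moving one unit per round and resting for $M$ rounds at each stop. By (7), this takes $J(4\rho+M)\le n$ rounds. Afterwards, it stays fixed.

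*Step 2: Admissibility.* For large $T$, we have $\gamma\sqrt n\ge2C_2$. Hence,
$$|f_t''|\le\frac2n+\frac{sC_2}{\gamma n\rho}\le\frac2n+\frac\kappa{2n}\le L.$$
For $t\le n$, the target is a centred Gaussian of precision $2\alpha_t$, and the assumptions are immediate.

For $t>n$, (6) shows that the first two derivatives of $F_t-F_t^0$ are bounded by $2C_2s\le1$. Thus, $F_t''\ge t/n$, which implies $\mathrm{PI}(t/n)$. The identity $\mathbb E_{\pi_t}F_t'=0$ gives $|m_t-u_t|\le1/2$. Therefore, $|m_t-m_{t-1}|\le2$ and
$$|f_t'(m_t)|\le|F_t'(m_t)|+|F_{t-1}'(m_t)|\le4+10.$$
Since $\alpha_t\in[1,3]$, Assumption 3 holds with $G=14$. The movement is at most $4\sqrt3\,\rho J\le P$.

*Step 3: Decoding.* Fix $(\theta,\sigma)$ satisfying (6), and consider a round of rest at stop $j$. We have
$$y^2-|y|\le F_t(u_t+y)-F_t(u_t)\le3y^2+|y|.$$
Hence, the density of $y=x-u_t$ is bounded below on $[-1,1]$ by an absolute constant. On that interval, it is proportional to $e^{-ty^2/n+s\omega_{tj}y}$. For $\chi(y)=\operatorname{sign}(y)\mathbf 1\{|y|\le1\}$, this gives
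$$\theta_j\,\mathbb E_{\pi_t}\chi(y)=\mathbb E_{\pi_t}\big[\tanh(s|\omega_{tj}y|)\mathbf 1\{|y|\le1\}\big]\ge c_2s$$
for an absolute constant $c_2>0$.

Let $A_j$ be the average of $\chi(X_t-u_t)$ over the $M$ rounds of rest. Let $\bar A_j$ be the corresponding average of $\mathbb E_{\pi_t}\chi(y)$, and set $\hat\theta_j=\operatorname{sign}A_j$.

The difference $A_j-\bar A_j$ is an average of conditional biases plus an average of martingale differences, each with variance at most 1. By $\varepsilon$-accuracy,
$$\mathbb E|A_j-\bar A_j|\le2\varepsilon+M^{-1/2}\le c_2s/4.$$
By Markov's inequality, $\hat\theta_j\ne\theta_j$ with probability at most $1/4$.

Averaging over $(\theta,\sigma)$ gives $\mathbb E\langle\theta,\hat\theta\rangle\ge J/3$. Lemma 4 yields $Q\ge J/(18\gamma_0^2)=\Omega(TH/\log T)$. Together with Section D.2, this proves Theorem 3. ∎

## Appendix E. Proofs for the Families of Streams

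**Proof of Corollary 1.** Consider the interaction with an exact sampler. Given the observations up to round $t$, the true parameter has law $\pi_t$. As in Jorge et al. (2024), isoperimetric concentration then locates it near the posterior mean. With $h=\log(8T/\varepsilon)$, Lemma 1 gives
$$\sqrt{\alpha_t}|\theta-m_t|\le\sqrt d+h$$
except with probability $3e^{-h}$.

Next, smoothness and $\int p_t(y\mid\theta-v)\,dy=1$ imply $\mathbb Ee^{\langle v,\nabla f_t(\theta)\rangle}\le e^{L|v|^2/2}$ for $t\ge2$. As in Lemma 1, $|\nabla f_t(\theta)|^2\le L(2d+4h)$ except with probability $e^{-h}$.

Both bounds hold in all rounds with probability at least $1-\varepsilon/2$. Since $L=\alpha_t\kappa/t$, they make the stream admissible with $u_t=\theta$, $P=0$ and $G=O(\sqrt d+h)$.

Let the environment end the stream just before either bound fails, and apply Theorem 1 with accuracy $\varepsilon/(2T)$. The stopped interactions with APS and with the exact sampler can be coupled to agree with probability at least $1-\varepsilon/2$. The exact one stops early with probability at most $\varepsilon/2$. ∎

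**Proof of Corollary 2.** A log-concave distribution with mean $m$ satisfies $\mathrm{PI}(c/\mathbb E|x-m|^2)$ for an absolute constant $c>0$ (Bobkov, 1999). Thus, Assumption 2 holds with $\alpha_t=ct/D^2$ and $\kappa=LD^2/c$.

We have $|m_t-x_t^*|\le D/\sqrt t$, so $\sqrt{\alpha_t}|m_t-m_{t-1}|=O(1)$. By the remark after Assumption 3, we may take $G=O(\kappa\sqrt d)$. Choosing $u_t=x_n^*$ throughout the epoch $[n,2n)$ gives $P=O(\log T)$. Theorem 1 concludes. ∎

**Proof of Corollary 3.** Take $u_t=m_t$, and let $t\ge2$. If $t\ge\Gamma^2$, then $B^2\le\alpha_{t-1}$, and Lemma 2 gives
$$\sqrt{\alpha_t}|m_t-m_{t-1}|\le8\Gamma/\sqrt t.$$
For the earlier rounds, Assumption 2 at $t=1$ gives $\lambda\ge\alpha_1$. The identity $\mathbb E_{\pi_t}\nabla F_t=0$ then gives $|m_t|\le Bt/\alpha_1$. Hence, $\sqrt{\alpha_t}|m_t-m_{t-1}|\le2\Gamma^4$ for $t<\Gamma^2$.

Finally, $|\nabla f_t|\le B\le\Gamma\sqrt{\alpha_t}$. The stream is admissible with $G=O(\Gamma^4)$ and $P=O(\Gamma^6+\Gamma\sqrt T)$. Theorem 1 gives the factor $T^{1/3}$, and Theorem 2 gives the factor $1/\varepsilon$. ∎
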